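# Dynamic Regret via a Stopped Static-to-Dynamic Reduction, with Applications to Efficient Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted-to-dynamic reduction of Xie, Zhang, Zhao and Zhou (2026) gives dynamic regret $\widetilde O(dB+\sqrt{dBTP_T})$ for online logistic regression in $\widetilde O(d^2)$ time per round. Here $B$ bounds the comparators and $P_T$ is their path length. We give a modular reduction with a smaller price for comparator movement. At the same $\widetilde O(d^2)$ cost, and for any fixed integer $k\ge1$, it yields
$$\widetilde O\big(d\bar B+d\bar B^{1/k}P_T+d^{1/3}T^{1/3}P_T^{2/3}\big),\qquad \bar B=\min\{B,d\}.$$
The last term matches a lower bound in $d$, $T$ and $P_T$, and the whole bound grows only polylogarithmically as $B\to\infty$. The factor $T$ can be replaced by the comparators' cumulative loss. The reduction also applies to unconstrained linear regression.

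## 1 Introduction

In each round $t\le T$ of online regression, the learner sees a feature $z_t\in\mathbb R^d$ and predicts $\hat y_t\in\mathbb R$. It then sees a label $y_t$ and pays $\ell_t(\hat y_t)=\ell(\hat y_t,y_t)\ge0$. In a changing environment it is compared with a sequence $u_1,u_2,\dots$ of linear predictors. Writing $a_t^*=u_t^\top z_t$, the dynamic regret, path length and comparator loss after $n$ rounds are
$$\text{D-Reg}_n=\sum_{t\le n}\big(\ell_t(\hat y_t)-\ell_t(a_t^*)\big),\qquad P_n=\sum_{t<n}\|u_{t+1}-u_t\|,\qquad L_n=\sum_{t\le n}\ell_t(a_t^*).$$
Norms are Euclidean. We assume $\|z_t\|\le1$ and $\|u_t\|\le B$, with $B\ge1$ and $T\ge2$ known. For features of norm at most $R$, rescaling replaces $B$ and $P_T$ by $RB$ and $RP_T$.

Xie et al. (2026) turn regret bounds for discounted follow-the-regularized-leader (FTRL) into dynamic regret bounds. Their logistic learner is fast and depends polynomially on $B$, but its path term is $\sqrt{dBTP_T}$.

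Curved losses allow the smaller rate $T^{1/3}P_T^{2/3}$ (Baby and Wang, 2021). Li et al. (2026) recently showed that the sharp dimension factor for exp-concave losses is $d^{1/3}$. These bounds are exponential in $B$ for the logistic loss, whose exp-concavity constant is $e^{-B}$. Zhang et al. (2025) avoid that dependence, at the price of a factor $d$ and a per-round cost that is a large polynomial in $T$. We show that the optimal path term, a mild dependence on $B$ and near-quadratic time are attainable together.

**Result I: A sharper modular reduction.** Theorem 1 starts from the undiscounted case of the regret template of Xie et al. Their reduction balances a movement cost $P_T/(1-\beta)$ against a stability cost $(1-\beta)T$. Ours balances $P_T/\sqrt\eta$ against $\eta L_T$. It also needs the surrogate losses to be accurate only up to a stopping time.

**Result II: Curved losses.** Theorem 3, our main application, gives the logistic bound in the abstract with a deterministic algorithm whose updates are in closed form. Theorem 4 shows that its last term is optimal. Theorem 2 treats linear regression.

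**Techniques.** There are three ingredients.

1. FTRL competes with gradient descent trajectories instead of fixed vectors. On quadratic surrogates a trajectory is affine in its starting point, so this is still a $d$-dimensional regression problem.
2. The analysis abandons a learner once its potential exceeds a threshold, and the unused potential pays for the restart. Paying for restarts in this way, and controlling movement through the square root of a potential, are ideas due to Li et al. (2026). We make a second use of the threshold: before the stopping time, it gives a confidence interval for $a_t^*$.
3. Rounds with a short interval are passed to an inner learner, whose curvature depends on the interval's length instead of $B$. After $k$ such steps the length is constant, which removes $B$ from the leading term.

**Organization.** Section 2 states the reduction, Section 3 applies it, and Section 4 concludes. Related work and all proofs are in the appendices. Throughout,
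$$N=\lfloor\log_2T\rfloor+1,\qquad J=\ln(1+TB^2),\qquad \bar L_T=\min\{L_T,T\}.$$
Both $N$ and $J$ are at least $\max\{1,\ln T\}$. The notation $\widetilde O$ hides powers of $N$ and $J$. Running times count real arithmetic operations and evaluations of elementary functions.

## 2 Modular Static-to-Dynamic Reduction

### 2.1 Connection of Dynamic and Static Regret

Suppose a learner with decisions $x_s$ and losses $f_s$ satisfies, for all $t$ and $u$,
$$\sum_{s\le t}\beta^{-s}\big(f_s(x_s)-f_s(u)\big)\le\varphi(u)+\sum_{s\le t}\Lambda_s .$$
Theorem 1 of Xie et al. bounds its dynamic regret by
$$\beta\varphi(u_1)+\sum_{t\le T}\beta^t\Lambda_t+\beta\sum_{t<T}\big(F_t(u_{t+1})-F_t(u_t)\big),\qquad F_t=\beta^t\varphi+\sum_{s\le t}\beta^{t-s}f_s .$$
Up to an additive constant, $F_t$ is the discounted slack in the template. Movement is thus charged at the Lipschitz constant of the slack, which can be of order $1/(1-\beta)$. We lower this charge by smoothing the slack and then truncating it.

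A *base learner* with step size $\eta\in(0,1/2]$ predicts $\hat y_t$ and, after seeing $y_t$, selects a quadratic surrogate $q_t:\mathbb R\to\mathbb R$ with $q_t''=c_t\in[0,1]$. For $w\in\mathbb R^d$, define the trajectory
$$\theta_1(w)=w,\qquad a_t(w)=z_t^\top\theta_t(w),\qquad \theta_{t+1}(w)=\theta_t(w)-\eta\, q_t'(a_t(w))\,z_t. \tag{1}$$
Since $q_t'$ is affine, $\theta_t(w)=\theta_t(0)+M_tw$, where $M_1=I$ and $M_{t+1}=(I-\eta c_tz_tz_t^\top)M_t$. Hence
$$a_t(w)=a_t(0)+\tilde z_t^\top w,\qquad \tilde z_t=M_t^\top z_t,\qquad\|\tilde z_t\|\le1 .$$
Both $a_t(0)$ and $\tilde z_t$ are known before $y_t$ and take $O(d^2)$ time to compute.

Our template is a static regret bound for the losses $q_t\circ a_t$, normalized to vanish at the learner's decision. For a function $\varphi\ge0$, it requires
$$-\sum_{t\le n}q_t(a_t(w))\le\varphi(w)+\sum_{t\le n}\Lambda_t\qquad\text{for all } n \text{ and } w. \tag{2}$$
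Define the slack, the potential and the surrogate error by
$$\Phi_t=\varphi(u_1)+\sum_{s<t}\big(\Lambda_s+q_s(a_s(u_1))\big)\ge0,\qquad \Psi_t=\Phi_t+\frac{\|\theta_t(u_1)-u_t\|^2}{2\eta},$$
$$\xi_t=\ell_t(\hat y_t)-\ell_t(a_t^*)+q_t(a_t^*)+\eta\,q_t'(a_t^*)^2 .$$
These three quantities appear only in the analysis.

### 2.2 Modular Reduction

A loss is *$\alpha$-mixable* if, for any predictions $\hat y^i$ and probability weights $p_i$, some prediction $\hat y$ satisfies $e^{-\alpha\ell(\hat y,y)}\ge\sum_ip_ie^{-\alpha\ell(\hat y^i,y)}$ for all $y$. Let $2^{\nu(r)}$ be the largest power of two dividing $r$.

**Algorithm 1: Restart($\mathcal A$).**

1. In each round $r$, start a fresh copy of $\mathcal A$ with weight $1$. It lives in rounds $r,\dots,r+2^{\nu(r)}-1$.
2. In round $t$, mix the predictions $\hat y_t^r$ of the live copies, using their normalized weights, to obtain $\hat y_t$.
3. Multiply the weight of each live copy by $\exp\big(\alpha(\ell_t(\hat y_t)-\ell_t(\hat y^r_t))\big)$.

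At most one copy is alive for each value of $\nu$, so at most $N$ are alive in all.

An *instance* is a sequence of at most $T$ rounds. Each round specifies a feature, a label, a comparator and possibly side information shown with the feature. Our algorithms are deterministic, so bounds for all instances cover adaptive adversaries.

**Theorem 1 (Modular reduction).** *Let the loss be $\alpha$-mixable, and let $\mathcal I$ be a class of instances closed under deleting initial rounds. Let $C,\gamma,\epsilon\ge0$ and $H\ge N(C+\alpha^{-1}\ln T)$. Suppose that, on every instance in $\mathcal I$, the base learner $\mathcal A$ satisfies (2), $\varphi(u_1)\le C$, and*
$$\varphi(u_1)+\sum_{t\le n}(\Lambda_t+\xi_t)\le C+\gamma P_n+\epsilon L_n\qquad\text{whenever }\ \Psi_1,\dots,\Psi_n\le H. \tag{3}$$
*Then, on every instance in $\mathcal I$ of length $n$, Restart($\mathcal A$) satisfies*
$$\text{D-Reg}_n\le H+\Big(\gamma+\sqrt{2H/\eta}\Big)P_n+\epsilon L_n .$$

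Two features matter below. First, (3) is required only while the potential is small, yet the conclusion is unconditional. Second, the conclusion has the same form as (3), so the theorem can be applied recursively.

## 3 Dynamic Regret of Curved Losses

Both applications run FTRL on $q_t\circ a_t$ with $\varphi(w)=\|w\|^2/(2B^2)$, so that $\varphi(u_1)\le1/2$. Start from $w_1=0$ and $A_1=B^{-2}I$. Before seeing $y_t$, compute
$$\mu_t=a_t(w_t),\qquad s_t=\big(\tilde z_t^\top A_t^{-1}\tilde z_t\big)^{1/2}.$$
After seeing $y_t$, choose $g_t\in\mathbb R$ and $c_t\in[0,1]$, and set
$$q_t(a)=g_t(a-\mu_t)+\frac{c_t}2(a-\mu_t)^2,\qquad A_{t+1}=A_t+c_t\tilde z_t\tilde z_t^\top,\qquad w_{t+1}=w_t-g_tA_{t+1}^{-1}\tilde z_t. \tag{4}$$
With the Sherman–Morrison formula, a round takes $O(d^2)$ time.

**Lemma 1.** *For any such choices of $g_t$ and $c_t$:*

*(a) the template (2) holds with $\Lambda_t=g_t^2s_t^2/(2+2c_ts_t^2)$;*

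*(b) $\sum_t\ln(1+c_ts_t^2)\le dJ$;*

*(c) $|a_t^*-\mu_t|\le\sqrt{2\Psi_t(s_t^2+\eta)}$.*

Part (c) is the confidence interval mentioned in the introduction.

### 3.1 Online Linear Regression

Let $\ell(a,y)=\frac12(a-y)^2$ with $|y|\le1$. Take $g_t=\mu_t-y_t$ and $c_t=1$. Predict $\hat y_t=\mu_t/(1+s_t^2)$, as in the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

**Theorem 2.** *Let $H=5dNJ$. An ensemble of these learners, using $O(d^2\log^2T)$ time per round, guarantees for every comparator sequence*
$$\text{D-Reg}_T=O\Big(H+\sqrt H\,P_T+(H\bar L_T)^{1/3}P_T^{2/3}\Big).$$

The iterates are unconstrained and $B$ enters only through $J$. Unlike the linear regression bound of Xie et al., this one needs known bounds on the features and labels.

### 3.2 Online Logistic Regression

Let $\ell(a,y)=\ln(1+e^{-ya})$ with $y\in\{-1,1\}$, and let $\sigma(a)=1/(1+e^{-a})$. This loss is $1$-mixable through $\sigma(\hat y)=\sum_ip_i\sigma(\hat y^i)$.

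Our base learner receives a *hint* $m_t\in\mathbb R$ along with $z_t$. Let $\mathcal I(W)$ be the class of instances with $|a_t^*-m_t|\le W$ for all $t$. The original problem is $\mathcal I(B)$ with $m_t=0$. The base learner may own a *child*, which is an online algorithm that sees and counts only the rounds passed to it.

**Algorithm 2: Filter($W,\kappa,\eta$; child).** Maintain (1) and (4). In round $t$, put $\rho_t=\max\{1,s_t\}$ and use the first rule that applies.

1. *Delegate,* if there is a child and $s_t^2\le\eta$. Give the child $z_t$ with hint $\mu_t$, copy its prediction, and pass it $y_t$. Set $g_t=c_t=0$.
2. *Pull,* if $|\mu_t-m_t|>3W\rho_t$. Predict $m_t$. Set $g_t=\operatorname{sign}(\mu_t-m_t)/\rho_t$ and $c_t=0$.
3. *Newton,* if $s_t\le1$. Predict $\mu_t-3s_t^2\tanh(\mu_t/2)$. Set $g_t=\ell_t'(\mu_t)$ and $c_t=\ell_t''(\mu_t)/(2\kappa)$.
4. *Cut,* if $s_t>1$. Predict $\mu_t/s_t$ clipped to $[-N,N]$. If $y_t\mu_t\ge Ns_t$, set $g_t=c_t=0$. Otherwise set $g_t=-y_t/(2s_t)$ and $c_t=1/(\kappa s_t^2)$.

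Fix an integer $k\ge1$ and define
$$E=81dN^2J,\qquad V=\min\{B,(2N)^kE\},\qquad\omega=V^{1/k}.$$
For $j=0,\dots,k$, set
$$\kappa_j=4\omega^j,\qquad H_j=(2N)^jE\kappa_j,\qquad W_j=\begin{cases}\omega^j,&j<k,\\B,&j=k,\end{cases}\qquad\eta_j=\frac{W_{j-1}^2}{4H_j}\quad(j\ge1). \tag{5}$$
Given $\eta_0$, define the nested ensembles
$$\mathcal E_0=\text{Restart}\big(\text{Filter}(W_0,\kappa_0,\eta_0;\text{no child})\big),\qquad \mathcal E_j=\text{Restart}\big(\text{Filter}(W_j,\kappa_j,\eta_j;\mathcal E_{j-1})\big).$$
Each filter in $\mathcal E_j$ owns a separate fresh child. The final algorithm runs $\mathcal E_k$ with zero hints for every $\eta_0\in\{2^{-3},\dots,2^{-N-2}\}$. It mixes these $N$ learners and the constant prediction $0$ by exponential weights.

**Theorem 3.** *This algorithm uses $O(d^2N^{k+2})$ time per round and as much memory. For every data sequence and all comparators with $\|u_t\|\le B$,*
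$$\text{D-Reg}_T\le(2N)^kE\,\big(5V+25V^{1/k}P_T\big)+10\,(E\bar L_T)^{1/3}P_T^{2/3}.$$
*For fixed $k$ and $\bar B=\min\{B,d\}$, this is*
$$\widetilde O\big(d\bar B+d\bar B^{1/k}P_T+d^{1/3}\bar L_T^{1/3}P_T^{2/3}\big).$$

The algorithm needs neither $P_T$ nor $L_T$. The last term cannot be improved in the worst case, whatever the running time.

**Theorem 4.** *Let $6d/\sqrt T\le P\le T/d^2$. For the logistic or squared loss and any possibly randomized learner, some instance with $\|u_t\|\le1$ and $P_T\le P$ has*
$$\mathbb E[\text{D-Reg}_T]\ge\tfrac1{32}\,d^{1/3}T^{1/3}P^{2/3}.$$

Consequently, for every $B\ge1$, Theorem 3 is minimax optimal up to logarithmic factors for all path budgets
$$6d\bar B^{3/2}/\sqrt T\ \le\ P\ \le\ T/(d^2\bar B^{3/k}).$$

**Table 1.** Online logistic regression, with logarithmic factors omitted.

| Method | Dynamic regret | Time per round |
|---|---|---|
| Xie et al. (2026) | $dB+\sqrt{dBTP_T}$ | $d^2$ |
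| Zhang et al. (2025) | $d+dT^{1/3}P_T^{2/3}$ | $d^{12}T^{11}+T^{23}$ |
| Wang et al. (2026a) with restarted AIOLI | $dB+(dB)^{2/3}T^{1/3}P_T^{2/3}$ | $d^2$ |
| Li et al. (2026) | $e^{O(B)}\big(d+d^{1/3}T^{1/3}P_T^{2/3}\big)$ | $d^3$ plus a projection |
| **Theorem 3** | $d\bar B+d\bar B^{1/k}P_T+d^{1/3}\bar L_T^{1/3}P_T^{2/3}$ | $d^2$ |

The cost in the second row is as reported by Xie et al. The third row is not stated by Wang et al. It is what their reduction gives when applied to the AIOLI algorithm of Jézéquel et al. (2020).

The first row is below $T$ only if $dBP_T\le T$. In that range, both $dBP_T$ and $(dT)^{1/3}P_T^{2/3}$ are at most $\sqrt{dBTP_T}$, so Theorem 3 is never worse up to logarithms. For fixed $d$, $B$ and $P_T$, it improves $T^{1/2}$ to $T^{1/3}$. Xie et al. also bound regret by a loss-based variation $P_T^\beta$. Mixing their logistic learner with ours keeps that guarantee too, at an additive cost of $\ln2$.

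## 4 Conclusion

Smoothing and stopping the slack of a static regret template lowers the cost of comparator movement and supplies confidence intervals. Nesting those intervals gives the optimal path term for logistic regression in near-quadratic time per round.

The two other terms of Theorem 3 are not claimed to be optimal. In particular, $d\bar B$ exceeds the $\widetilde O(d)$ static regret of the slower exponential-weights method (Foster et al., 2018). We have not addressed the Adam results of Xie et al.

## A Related Work

**Dynamic regret of curved losses.** The reduction of Xie et al. (2026) builds on Ahn et al. (2024) and Jacobsen and Cutkosky (2024). The square-root lower bound in the latter paper concerns loss-based variation, so it does not conflict with our bounds in $P_T$. Wang et al. (2026a,b) obtain the factor $d^{2/3}$ for exp-concave losses from switching and interval regret.

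The closest analysis to ours is that of Li et al. (2026). Their learner is proper and handles general exp-concave losses. It floors the eigenvalues of a covariance matrix and uses surrogates valid on the whole domain. We replace flooring by the rank-one recursion (1), and our surrogates need only be valid on a confidence interval. Theorem 4 adapts their block-and-coordinate construction to improper learners and the logistic loss.

**Logistic regression.** Proper learners cannot achieve $\mathrm{poly}(B)\log T$ regret (Hazan et al., 2014), whereas improper ones can (Foster et al., 2018; Jézéquel et al., 2020). Our Newton rule uses label-independent curvature, as AIOLI does, and the self-concordance estimate of Bach (2010). Its prediction is a tilt in the style of sequential normalized maximum likelihood (Roos and Rissanen, 2008). The cut rule is a soft step of the ellipsoid method.

**Ensembles.** Algorithm 1 is standard. It combines specialists (Freund et al., 1997) with geometric lifetimes (Hazan and Seshadhri, 2009; György et al., 2012). Hall and Willett (2013) study comparators that follow a dynamical model, and Gaillard and Gerchinovitz (2015) aggregate experts that each run a gradient method. Routing rounds by confidence width resembles the layering of Auer (2002).

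## B Omitted Details for Section 2

### B.1 Proof of Theorem 1

Let $\Delta_t=\|u_{t+1}-u_t\|$, repeating the last comparator once so that the final $\Delta_t$ is zero. Steps 1 and 2 concern a single copy of $\mathcal A$, with rounds numbered from its start.

**Step 1: one round.** Put
$$e_t=\theta_t(u_1)-u_t,\qquad e_t^+=\theta_{t+1}(u_1)-u_t,\qquad a=a_t(u_1),\qquad x=a-a_t^*=z_t^\top e_t .$$
We have $e_t^+=e_t-\eta q_t'(a)z_t$ and $\|z_t\|\le1$. Since $q_t$ is quadratic,
$$q_t(a)-q_t(a_t^*)=q_t'(a)x-\frac{c_t}2x^2\le\frac{\|e_t\|^2-\|e_t^+\|^2}{2\eta}+\frac\eta2q_t'(a)^2-\frac{c_t}2x^2 .$$
Because $q_t'(a)=q_t'(a_t^*)+c_tx$ and $\eta c_t\le1/2$, the last two terms sum to at most $\eta q_t'(a_t^*)^2$. Also $q_t(a)=\Phi_{t+1}-\Phi_t-\Lambda_t$. The definition of $\xi_t$ now gives
$$\ell_t(\hat y_t)-\ell_t(a_t^*)\le\Lambda_t+\xi_t+\Psi_t-\Big(\Phi_{t+1}+\frac{\|e_t^+\|^2}{2\eta}\Big). \tag{6}$$

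**Step 2: one copy.** For $x\ge0$, let $h(x)=\min\{H,\Phi_{t+1}+x^2/(2\eta)\}$. By (2), $\Phi_{t+1}\ge0$, so $h$ is constant beyond $\sqrt{2\eta H}$. It is therefore nondecreasing and $\sqrt{2H/\eta}$-Lipschitz. As $\|e_{t+1}\|\le\|e_t^+\|+\Delta_t$,
$$\min\{H,\Psi_{t+1}\}\le\Phi_{t+1}+\frac{\|e_t^+\|^2}{2\eta}+\sqrt{2H/\eta}\,\Delta_t .$$
Suppose $\Psi_1,\dots,\Psi_\tau\le H$. Substitute the last inequality into (6) and sum over $t\le\tau$. The potentials telescope and $\Psi_1=\varphi(u_1)$, so (3) yields
$$\text{D-Reg}_\tau\le C+\sum_{t\le\tau}\chi_t-\min\{H,\Psi_{\tau+1}\},\qquad \chi_t=\Big(\gamma+\sqrt{2H/\eta}\Big)\Delta_t+\epsilon\,\ell_t(a_t^*). \tag{7}$$

**Step 3: the ensemble.** Regard all $T$ possible copies as having weight $1$ from the outset, with weights frozen outside their lifetimes. By mixability the total weight never increases, so no weight exceeds $T$. Hence the ensemble loses at most $\alpha^{-1}\ln T$ more than a copy on any initial part of that copy's lifetime.

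Partition the rounds into segments, the first starting at round $1$. The segment starting at round $r$ follows copy $r$. It ends with the first round after which one of the following holds:

- the potential of copy $r$ exceeds $H$, which we call an *exit*;
- copy $r$ has expired;
- the instance is over.

Each copy starts with potential at most $C\le H$, so (7) applies to every segment. On a segment $S$, the ensemble's regret is therefore at most
$$C+\alpha^{-1}\ln T+\sum_{t\in S}\chi_t-H\cdot\mathbf 1\{S\text{ ends in an exit}\}.$$

Cut the list of segments after each exit, and call the pieces *runs*. Within a run, a segment starting at $r$ can only be followed by one starting at $r+2^{\nu(r)}$, which has a strictly larger value of $\nu$. Since $0\le\nu\le N-1$, a run has at most $N$ segments.

Apart from the $\chi_t$ terms, a run ending in an exit thus contributes at most $N(C+\alpha^{-1}\ln T)-H\le0$. Only the last run can fail to end in an exit, and it contributes at most $H$. Summing $\chi_t$ over all rounds finishes the proof. ∎

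## C Omitted Details for Section 3

### C.1 Proof of Lemma 1

(a) Since $a_t(w)-\mu_t=\tilde z_t^\top(w-w_t)$, completing the square gives
$$\tfrac12\|w-w_t\|_{A_t}^2+q_t(a_t(w))=\tfrac12\|w-w_{t+1}\|_{A_{t+1}}^2-\tfrac12g_t^2\,\tilde z_t^\top A_{t+1}^{-1}\tilde z_t .$$
By Sherman–Morrison, $\tilde z_t^\top A_{t+1}^{-1}\tilde z_t=s_t^2/(1+c_ts_t^2)$. Induction then shows
$$\varphi(w)+\sum_{s<t}\big(\Lambda_s+q_s(a_s(w))\big)=\tfrac12\|w-w_t\|_{A_t}^2\ge0 .$$

(b) We have $\det A_{t+1}=(1+c_ts_t^2)\det A_t$ and $A_{t+1}\preceq(B^{-2}+T)I$. Take logarithms and telescope.

(c) The proof of (a) shows $\Phi_t=\frac12\|u_1-w_t\|_{A_t}^2$. With $e_t=\theta_t(u_1)-u_t$,
$$|\mu_t-a_t^*|=|\tilde z_t^\top(w_t-u_1)+z_t^\top e_t|\le s_t\sqrt{2\Phi_t}+\sqrt\eta\cdot\frac{\|e_t\|}{\sqrt\eta}.$$
The Cauchy–Schwarz inequality gives the claim. ∎

### C.2 Proof of Theorem 2

The loss is $\frac14$-exp-concave on $[-1,1]$, and clipping a prediction to this interval cannot increase its loss. Clipping and averaging therefore show that it is $\frac14$-mixable.

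Here $q_t(a)=\ell_t(a)-\ell_t(\mu_t)$, so $\xi_t=\ell_t(\hat y_t)-\ell_t(\mu_t)+2\eta\ell_t(a_t^*)$. With $p=1/(1+s_t^2)$, we have $\Lambda_t=(1-p)\ell_t(\mu_t)$. Thus
$$\Lambda_t+\xi_t-2\eta\ell_t(a_t^*)=\frac{(p\mu_t-y_t)^2-p(\mu_t-y_t)^2}2=\frac{(1-p)(y_t^2-p\mu_t^2)}2\le\frac12\ln(1+s_t^2).$$
By Lemma 1(b), condition (3) holds with $C=dJ$, $\gamma=0$ and $\epsilon=2\eta$. Since $H=5dNJ\ge N(C+4\ln T)$, Theorem 1 gives
$$\text{D-Reg}_T\le H+\sqrt{2H/\eta}\,P_T+2\eta L_T .$$
Apply Lemma 3 in Appendix D with $X=H$ and $Y=\sqrt{2H}\,P_T$. At most $N^2$ base learners are alive at once. ∎

### C.3 Key Lemma for Logistic Regression

For $\kappa\ge4$, every rule of Algorithm 2 has $0\le c_t\le1$ and $c_ts_t^2\le1$.

**Lemma 2.** *Let $W\ge1$, $\eta\le1/8$, $\kappa\ge4$ and $\kappa\ge\min\{4W,2\sqrt H\}$. Suppose round $t$ is not delegated, $\Psi_t\le H$ and $|a_t^*-m_t|\le W$. Then*
$$\Lambda_t+\xi_t\le40N\kappa\,c_ts_t^2+\frac1T+3\eta\,\ell_t(a_t^*)\,\mathbf 1\{s_t^2\le\eta\}.$$

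*Proof.* Drop the index $t$ and put $\delta=a^*-\mu$. We use $\Lambda\le g^2s^2/2$ throughout.

**Pull rounds.** The loss is $1$-Lipschitz, so $\ell(m)-\ell(a^*)\le W$. Also
$$q(a^*)\le\frac{W-|\mu-m|}{\rho}\le-2W,\qquad \eta q'(a^*)^2\le\eta,\qquad\Lambda\le\frac12 .$$
Hence $\Lambda+\xi\le-W+\eta+\frac12<0$.

In the remaining rounds, $|\delta|\le3W\rho+W\le4W\rho$. Lemma 1(c) also gives $|\delta|\le2\sqrt H\rho$. Therefore
$$|\delta|\le\kappa\rho. \tag{8}$$

**Newton rounds.** Here $\rho=1$. Put
$$v=\ell''(\mu)=\sigma(\mu)\sigma(-\mu)\le|g|,\qquad D=\ell(a^*)-\ell(\mu)-g\delta .$$
Since $|\ell'''|\le\ell''$, we have $\ell''(\mu+x)\ge ve^{-|x|}$. Integrating twice and using (8),
$$D\ge v\big(e^{-|\delta|}+|\delta|-1\big)\ge\frac{v\delta^2}{2+|\delta|}\ge c\,\delta^2 .$$
The middle inequality is equivalent to $(2+x)e^{-x}+x-2\ge0$ at $x=|\delta|$. That function vanishes at $0$ and is nondecreasing.

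By (8), $|q'(a^*)|\le|g|+v/2\le\frac32|g|$. Consequently
$$\Lambda+\xi\le\ell(\hat y)-\ell(\mu)-\tfrac12D+\tfrac94\eta g^2+\tfrac12s^2g^2 .$$
If $s^2>\eta$, the last two terms sum to at most $3s^2g^2$. If $s^2\le\eta$, we use that $\ell$ is nonnegative, convex and $\frac14$-smooth. This gives $\ell'(a^*)^2\le\ell(a^*)/2$ and $(g-\ell'(a^*))^2\le D/2$, so $g^2\le\ell(a^*)+D$. As $\frac94\eta\le\frac12$, both cases yield
$$\Lambda+\xi\le\ell(\hat y)-\ell(\mu)+3s^2g^2+3\eta\,\ell(a^*)\,\mathbf 1\{s^2\le\eta\}. \tag{9}$$

Under label $y$, we have $g^2=\sigma(-y\mu)^2$. Consider the distribution
$$\hat p(y)=Z^{-1}\sigma(y\mu)\exp\big(3s^2\sigma(-y\mu)^2\big),\qquad y\in\{-1,1\},$$
where $Z$ normalizes. Its log-odds are
$$\mu+3s^2\big(\sigma(-\mu)^2-\sigma(\mu)^2\big)=\mu-3s^2\tanh(\mu/2)=\hat y .$$
So $\ell(\hat y)-\ell(\mu)+3s^2g^2=\ln Z$ for either label. Now $e^{3x}-1\le20x$ on $[0,1]$, and $\sum_y\sigma(y\mu)\sigma(-y\mu)^2=v$. Therefore
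$$\ln Z\le Z-1\le20s^2v=40\kappa cs^2 .$$
Together with (9), this proves the claim for Newton rounds.

**Cut rounds.** Here $\rho=s>1$. If $y\mu\ge Ns$, then $q=0$ and $y\hat y=N$, so $\Lambda+\xi\le\ell(\hat y)\le e^{-N}\le1/T$.

Otherwise put $x=y\delta/s$, so that $|x|\le\kappa$ by (8). Since $\ell(a^*)\ge\max\{0,-ya^*\}$,
$$q(a^*)=-\frac x2+\frac{x^2}{2\kappa}\le\max\{0,-x\}=\max\Big\{0,\frac{y\mu-ya^*}s\Big\}\le N+\ell(a^*).$$
Moreover $\ell(\hat y)\le N+\ln2$, $|q'(a^*)|\le\frac32$ and $\Lambda\le\frac18$. Adding these bounds,
$$\Lambda+\xi\le2N+\ln2+\tfrac9{32}+\tfrac18\le4N=4N\kappa cs^2 .\qquad∎$$

### C.4 Proof of Theorem 3

**Parameters.** We first check the hypotheses of Lemma 2 at every level. Clearly $W_j\ge1$, $\kappa_j\ge4$ and $\eta_0\le1/8$. For $j\ge1$ we have $\omega^j=V^{j/k}\le(2N)^jE$, so
$$\eta_j=\frac{\omega^{j-2}}{16(2N)^jE}\le\frac1{16}.$$
If $j<k$ or $V=B$, then $\kappa_j=4W_j$. Otherwise $j=k$ and $V=(2N)^kE$, in which case $H_k=4V^2$ and $\kappa_k=2\sqrt{H_k}$.

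**Induction.** Put $\gamma_j=\sum_{i=0}^j\sqrt{2H_i/\eta_i}$ and $H_{-1}=\gamma_{-1}=0$. We claim that, on every instance in $\mathcal I(W_j)$ of any length $n\le T$, the algorithm $\mathcal E_j$ satisfies
$$\text{D-Reg}_n\le H_j+\gamma_jP_n+3\eta_0L_n. \tag{10}$$
To prove it we verify (3). Consider a level-$j$ filter on an instance in $\mathcal I(W_j)$, and suppose $\Psi_1,\dots,\Psi_n\le H_j$.

*Delegated rounds.* These occur only for $j\ge1$. On them $q_t=0$, so $\Lambda_t+\xi_t$ is the child's regret in that round. By Lemma 1(c),
$$|a_t^*-\mu_t|\le2\sqrt{H_j\eta_j}=W_{j-1}.$$
The delegated rounds up to $n$, with hints $\mu_t$, therefore form an instance in $\mathcal I(W_{j-1})$. Its path length is at most $P_n$ by the triangle inequality, and its comparator loss is at most $L_n$. By induction these rounds contribute at most
$$H_{j-1}+\gamma_{j-1}P_n+3\eta_0L_n .$$

*Other rounds.* Since $x\le2\ln(1+x)$ on $[0,1]$, Lemma 1(b) gives $\sum_tc_ts_t^2\le2dJ$. By Lemma 2, these rounds contribute at most $80N\kappa_jdJ+1$ plus the indicator terms. For $j\ge1$ the indicators vanish, because rounds with $s_t^2\le\eta_j$ are delegated. For $j=0$ they contribute at most $3\eta_0L_n$.

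Thus (3) holds with $\gamma=\gamma_{j-1}$, $\epsilon=3\eta_0$ and
$$C_j=\tfrac32+80N\kappa_jdJ+H_{j-1}.$$
Using $\ln T\le N$ and $\kappa_jdJ\ge4$,
$$N(C_j+\ln T)\le E\kappa_j+NH_{j-1}\le H_j .$$
The last step is an equality for $j=0$. For $j\ge1$, each of the two summands is at most $H_j/2$. Theorem 1 with $\alpha=1$ now gives (10).

**Tuning.** With zero hints, the original instance lies in $\mathcal I(W_k)$. By (5), $H_0=4E$ and $H_k=4(2N)^kEV$. For $j\ge1$,
$$\sqrt{2H_j/\eta_j}=\sqrt8\,H_j/W_{j-1}\le12(2N)^jE\omega .$$
Summing this geometric series, (10) gives $\text{D-Reg}_T\le X+Y/\sqrt{\eta_0}+3\eta_0L_T$, where
$$X=(2N)^kE\,(4V+24\omega P_T),\qquad Y=\sqrt{8E}\,P_T .$$
Apply Lemma 3. The stated bound follows from
$$3Y\le EP_T,\qquad 5Y^{2/3}=10E^{1/3}P_T^{2/3},\qquad 1+\ln(N+1)\le E .$$

**Cost.** Each $\mathcal E_k$ holds at most $N+N^2+\dots+N^{k+1}\le2N^{k+1}$ live filters, and there are $N$ values of $\eta_0$. Storing, creating or updating one filter costs $O(d^2)$. ∎

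### C.5 Proof of Theorem 4

Let $x=\big(2T/(\sqrt d\,P)\big)^{2/3}$ and $m=\lceil x\rceil$. The upper bound on $P$ gives $x\ge d$, so $d\le m\le2x$. The lower bound on $P$ gives $2dx\le T$, so $dm\le T$.

Form $K=\lfloor T/(dm)\rfloor\ge T/(2dm)$ blocks. In each block, present each of the $d$ standard basis vectors $m$ times. In any remaining rounds, take $z_t=0$ and keep the comparator fixed. Draw all labels independently and uniformly from $\{-1,1\}$. By convexity and symmetry, the learner's expected loss in every round is at least that of predicting $0$.

Within a block, let $S_i$ be the sum of the $m$ labels of coordinate $i$. Set the $i$-th coordinate of the comparator to $\operatorname{sign}(S_i)/\sqrt m$. Then
$$\|u_t\|\le\sqrt{d/m}\le1,\qquad P_T\le2K\sqrt{d/m}\le\frac{2T}{\sqrt d\,m^{3/2}}\le P .$$

For the logistic loss, $\ell(0,y)-\ell(a,y)\ge ya/2-a^2/8$. For the squared loss, this difference equals $ya-a^2/2$. Khinchin's inequality with the sharp constant (Szarek, 1976) gives $\mathbb E|S_i|\ge\sqrt{m/2}$. For each coordinate in each block, the comparator's expected gain over predicting $0$ is therefore at least
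$$\min\Big\{\frac1{2\sqrt2}-\frac18,\ \frac1{\sqrt2}-\frac12\Big\}>\frac15 .$$
The expected regret is at least
$$\frac{Kd}5\ge\frac T{20x}\ge\frac{(dT)^{1/3}P^{2/3}}{32}.$$
Some realization of the labels attains at least this average. ∎

## D Supporting Lemma

**Lemma 3.** *Let the loss be $\alpha$-mixable with $\ell(0,y)\le1$. Suppose that, on a given instance and for some $X,Y\ge0$, each algorithm in a family indexed by $\eta\in\{2^{-3},\dots,2^{-N-2}\}$ has dynamic regret at most $X+Y/\sqrt\eta+3\eta L_T$. Then exponential weights over this family and the constant prediction $0$ has dynamic regret at most*
$$X+3Y+5Y^{2/3}\bar L_T^{1/3}+1+\alpha^{-1}\ln(N+1).$$

*Proof.* As in Step 3 of Appendix B.1, the mixture loses at most $\alpha^{-1}\ln(N+1)$ more than any member. If $L_T>T$, the constant prediction has negative regret. If $L_T=0$, take $\eta=1/8$. Otherwise let $\eta^*=(Y/L_T)^{2/3}$ and $G=Y^{2/3}L_T^{1/3}$, and bound $Y/\sqrt\eta+3\eta L_T$ in three cases.

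- If $\eta^*\ge1/8$, then $\eta=1/8$ gives at most $3Y+3G$.
- If $\eta^*<2^{-N-2}$, then $\eta=2^{-N-2}\le1/(4T)$ gives at most $G+1$.
- Otherwise some grid point lies in $[\eta^*/2,\eta^*]$, and it gives at most $(\sqrt2+3)G\le5G$. ∎
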